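# A Short Proof of the Ultimate Bound for Switching Between Dynamic Movement Primitives and Image-Based Visual Servo Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can approach an object with a Dynamic Movement Primitive (DMP) and finish the motion with Image-Based Visual Servo (IBVS) control. Rotithor, Salehi, Tunstel, and Dani gave an ultimate bound for a system that switches between these controllers under an average dwell time condition. This paper gives a short, self-contained proof of that bound in their setting. The interaction matrix has full rank at the goal, the feature-rate error is bounded, the DMP is critically damped and its phase is not restarted, and IBVS acts only sufficiently near the goal. In pose coordinates, both controllers are perturbed proportional-derivative laws. Outside a ball, the damping eventually absorbs the perturbations, so it suffices to follow the state from its last visit to that ball. The resulting bound is no larger than the original one, and two of the four original switching conditions are not needed. The original IBVS gain condition, which cannot be met as printed, is replaced by positivity of the gains.

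## I. Introduction

An eye-in-hand camera often loses sight of the part that a robot must reach. In [1], a learned DMP [2] drives the robot when image features are unavailable, and an IBVS controller [3] is used near the goal. The main result, [1, Theorem 3], bounds the limiting error of the switched system.

The effect of slow switching on stability has been studied extensively. In [4], average dwell time is introduced, and the growth at switches is balanced against the decay between them. In [5], input-to-state stability is obtained by applying this balance on the intervals during which the state lies outside a ball determined by the input. In [6], ultimate bounds are derived for subsystems with different equilibria and additive disturbance terms. In [7], the dwell time constraint is encoded by a timer in a hybrid Lyapunov function. In vision-based control, switching between image-based and position-based servoing is analyzed in [8], and switching between tracking and recovery is analyzed in [9].

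General switching theorems require Lyapunov estimates for the subsystems, and these take up most of the proof in [1]. There, a time-varying Lyapunov function is differentiated in image coordinates, and the fourteen resulting terms are bounded. A forced differential inequality is then solved for each subsystem. The solutions are joined by a case distinction and a recursion for which the reader is referred to [5].

In contrast, the proof below stays in pose coordinates and solves no forced inequality. The contributions are the following.

- The IBVS estimate is reduced to the identity $L_*^+L_*=I$ for the full-rank interaction matrix at the goal. It holds near the goal for all positive gains.
- The switching step is reduced to a product of homogeneous estimates for $\|x\|$ on one time interval. No disturbance is carried across a switch, and no separate reaching phase is needed.
- For a bounded feature-rate error and a critically damped DMP with vanishing forcing, the bound of [1] is obtained from two of its four switching conditions.

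The tools are classical. Linearization is Lyapunov's indirect method [10, Ch. 4], and the role of $\widehat L^+L$ in local IBVS stability is described in [3]. Absorbing an input outside a ball is the implication form of input-to-state stability [11]. The switching step is a compressed form of the arguments in [4], [5]. The DMP Lyapunov function and its estimate follow [1], and cross terms of this kind appear in [12]. The simplification comes from how these tools are combined, and no stability theorem from these works is invoked.

Section II gives the model and the statement to be proved. Sections III and IV treat the two subsystems, and Section V completes the proof. Section VI compares the constants and hypotheses with those of [1].

*Notations:* The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\mathcal B_\delta=\{x:\|x\|<\delta\}$. For $L$ of full column rank, $L^+=(L^TL)^{-1}L^T$. The eigenvalues of a quadratic form are those of its symmetric matrix. Relations involving time derivatives hold almost everywhere.

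## II. Problem Formulation

Let $p\in\mathbb R^3$ be the position of the camera in the goal frame. Let $r=\theta n$ be its angle-axis orientation, with $\|n\|=1$, and let $\omega$ be its angular velocity in that frame. The state is $x=(e,\xi)\in\mathbb R^{12}$, where $e=(p,r)$ and $\xi=(\dot p,\omega)$. As in [1], trajectories are defined for all $t\ge0$, are locally absolutely continuous, and satisfy $\|r\|<\pi$. The angle-axis kinematics are [12]

$$\dot r=\omega-\tfrac12\,r\times\omega+\left(1-\tfrac\theta2\cot\tfrac\theta2\right)n\times(n\times\omega).\tag{1}$$

**Property 1** (cf. [13])**.** The orientation error satisfies

$$r^T\dot r=r^T\omega,\qquad \omega^T\dot r\le\|\omega\|^2.\tag{2}$$

Indeed, the last two terms of (1) are orthogonal to $r$, the coefficient in parentheses is nonnegative, and $\omega^T(n\times(n\times\omega))=-\|n\times\omega\|^2$.

Consequently, if $V=\frac12(e^TGe+c\,e^T\xi+h\|\xi\|^2)$ with $G=\mathrm{diag}\{g_1I_3,g_2I_3\}$ and $c\ge0$, then

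$$\dot V\le e^TG\xi+\tfrac c2\|\xi\|^2+\left(h\xi+\tfrac c2e\right)^T\dot\xi.\tag{3}$$

**Problem Description and Solution Approach:** A piecewise constant, right-continuous signal $\sigma(t)\in\{v,d\}$ selects IBVS ($v$) or the DMP ($d$). It may depend on the state. Theorem 3 of [1] asserts that

$$\limsup_{t\to\infty}\|x(t)\|\le\sqrt{\frac{\overline\kappa^{\,N_0+1}\,\eta}{\underline\kappa^{\,N_0+2}\,\epsilon}}\tag{4}$$

under four conditions:

- **I.** The DMP is active outside $\mathcal B_{\delta_1}$.
- **II.** The DMP hands over to IBVS inside $\mathcal B_{\delta_2}$.
- **III.** The radius $\delta_1$ exceeds both $\mu^{(N_0+2)/2}\delta_2$ and the right side of (4).
- **IV.** The signal has chatter bound $N_0$ and average dwell time $\tau_a>\ln\mu/(\underline\beta-\epsilon)$, where $0<\epsilon<\underline\beta$.

Here $\underline\kappa,\overline\kappa$ are common quadratic bounds on the two Lyapunov functions, $\mu=\overline\kappa/\underline\kappa$, and $\underline\beta$ is a common decay rate. The constant $\eta$ measures the feature-rate error, and $\delta_1$ is a sufficiently small radius on which the IBVS estimate holds. These constants are constructed below by applying (3) to each controller.

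## III. Image-Based Visual Servo Control

The camera observes $m$ static points with image coordinates $s_i\in\mathbb R^{2m}$ and depths $Z$. At the goal, these equal $s_i^*$ and $Z^\star>0$. Near the goal, both are smooth functions of $e$. The feature error $e_i=s_i-s_i^*=\phi(e)$ satisfies

$$\dot e_i=L(s_i,Z)\,\xi_c,\qquad \xi_c=\mathbf R(e)\,\xi,\tag{5}$$

where $L$ is the interaction matrix and $\mathbf R$ transfers velocities to the camera frame. Both matrices are smooth, and $\mathbf R(0)=I$. With $\widehat L=L(s_i,Z^\star)$ and $k_p,k_v>0$, the controller of [1] is

$$\dot\xi_c=\widehat L^+\big(-k_pe_i-k_v(\dot e_i-\chi)\big),\tag{6}$$

where $\chi$ is the error made in estimating $\dot e_i$.

**Assumption 1.** $\|\chi(t)\|\le\bar\chi$ for all $t$.

**Assumption 2.** $L_*=L(s_i^*,Z^\star)$ has full column rank.

*Remark 1.* The first is Assumption 1 of [1]. The second is the rank requirement in its Assumption 3 and is needed to define (6).

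For $a,\varepsilon_1>0$, define

$$\begin{aligned}V_v&=\tfrac12\left(a\|e\|^2+\varepsilon_1e^T\xi+\|\xi\|^2\right),\\ W_v&=\tfrac{\varepsilon_1k_p}{2}\|e\|^2+\left(k_p+\tfrac{\varepsilon_1k_v}{2}-a\right)e^T\xi+\left(k_v-\tfrac{\varepsilon_1}{2}\right)\|\xi\|^2.\end{aligned}\tag{7}$$

Fix any $a,\varepsilon_1$ for which both forms are positive definite. The choice $\varepsilon_1=k_v$, $a=k_p+k_v^2/2$ always works. Let $\underline\gamma_v,\overline\gamma_v$ be the extreme eigenvalues of $V_v$, and let $\lambda_v$ be the least eigenvalue of $W_v$. Put

$$b=k_v\|L_*^+\|\sqrt{1+\varepsilon_1^2/4},\qquad \beta_1=\frac{\lambda_v}{4},\qquad \eta=\frac{b^2\bar\chi^2}{\lambda_v}.\tag{8}$$

**Theorem 1.** *Under Assumptions 1 and 2, there is $\delta_*>0$, independent of $\bar\chi$, such that while IBVS is active,*

$$\sqrt{\eta/\beta_1}\le\|x\|<\delta_*\quad\Longrightarrow\quad\dot V_v\le-\frac{\beta_1}{\overline\gamma_v}V_v.\tag{9}$$

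*Proof:* At $e=0$, one has $\dot e=\xi$, so (5) gives $D\phi(0)=L_*$. By smoothness,

$$e_i=L_*e+O(\|x\|^2),\quad \dot e_i=L_*\xi+O(\|x\|^2),\quad \widehat L^+=L_*^++O(\|x\|).\tag{10}$$

Also, $\dot\xi=\mathbf R^{-1}(\dot\xi_c-\dot{\mathbf R}\xi)$, where $\mathbf R^{-1}=I+O(\|x\|)$ and $\dot{\mathbf R}\xi=O(\|x\|^2)$. Since $L_*^+L_*=I$, substituting (6) yields

$$\dot\xi=-k_pe-k_v\xi+k_vL_*^+\chi+O\!\left(\|x\|^2+\bar\chi\|x\|\right).\tag{11}$$

By (3) and the Cauchy–Schwarz inequality, there are $\delta_0,C>0$, independent of $\bar\chi$, such that on $\mathcal B_{\delta_0}$,

$$\dot V_v\le-W_v+b\bar\chi\|x\|+C\|x\|^2\left(\|x\|+\bar\chi\right).$$

The lower bound on $\|x\|$ in (9) says that $b\bar\chi\le\lambda_v\|x\|/2$. Hence $\dot V_v\le-\frac{\lambda_v}{2}\|x\|^2+C'\|x\|^3$, with $C'=C(1+\lambda_v/(2b))$. Taking $\delta_*=\min\{\delta_0,\lambda_v/(4C')\}$ gives $\dot V_v\le-\beta_1\|x\|^2$, which implies (9). ∎

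## IV. Task Space Dynamic Movement Primitives

The position and orientation DMP is

$$\tau^2\dot\xi=-\Gamma e-\tau\Lambda\xi+F(t),\tag{12}$$

where $\tau>0$, $\Gamma=\mathrm{diag}\{\alpha_v\beta_vI_3,\alpha_\omega\beta_\omega I_3\}$, $\Lambda=\mathrm{diag}\{\alpha_vI_3,\alpha_\omega I_3\}$, and $F$ is the learned forcing term. The gains are critically damped and satisfy the conditions of [1]:

$$\alpha_j=4\beta_j,\quad \beta_j>\frac{3\varepsilon_2}{8\tau}\quad(j=v,\omega),\qquad 0<\varepsilon_2<2\tau\sqrt{\lambda_{\min}(\Gamma)}.\tag{13}$$

**Assumption 3.** $F(t)\to0$ as $t\to\infty$.

*Remark 2.* This is weaker than the exponential decay in Assumption 4 of [1]. The DMP phase is initialized once, as in the switched estimate of [1], which contains a single decaying forcing term. Other phase conventions are treated in Section VI-C.

By (13), the form $V_d=\frac12(e^T\Gamma e+\varepsilon_2e^T\xi+\tau^2\|\xi\|^2)$ is positive definite. Let $\underline\gamma_d,\overline\gamma_d$ be its extreme eigenvalues. As in [1], put

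$$\lambda_d=\min_{j\in\{v,\omega\}}\min\left\{\frac{\varepsilon_2\beta_j^2}{\tau^2},\ 4\tau\beta_j-\frac{3\varepsilon_2}{2}\right\},\qquad \beta_2=\frac{\lambda_d}{2\overline\gamma_d}.$$

**Theorem 2.** *Under Assumption 3 and (13), for each $\zeta>0$ there is $T\ge0$ such that while the DMP is active,*

$$t\ge T,\quad \|x\|\ge\zeta\quad\Longrightarrow\quad\dot V_d\le-\beta_2V_d.\tag{14}$$

*Proof:* Insert (12) into (3). The terms $e^T\Gamma\xi$ cancel, and the rotational terms not involving $F$ sum to

$$-\varepsilon_2\left\|\tfrac{\beta_\omega}{\tau}r+\omega\right\|^2-\tfrac{\varepsilon_2\beta_\omega^2}{\tau^2}\|r\|^2-\left(4\tau\beta_\omega-\tfrac{3\varepsilon_2}{2}\right)\|\omega\|^2.$$

The translational terms have the same form. Thus, with $c_d=\sqrt{1+\varepsilon_2^2/(4\tau^4)}$,

$$\dot V_d\le-\lambda_d\|x\|^2+c_d\|F\|\,\|x\|.\tag{15}$$

Choose $T$ so that $c_d\|F(t)\|\le\lambda_d\zeta/2$ for $t\ge T$. Then (14) follows. ∎

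## V. Stability Analysis of the Switched System

Let $\underline\kappa=\min\{\underline\gamma_v,\underline\gamma_d\}$, $\overline\kappa=\max\{\overline\gamma_v,\overline\gamma_d\}$, and $\mu=\overline\kappa/\underline\kappa\ge1$. Fix $0<\underline\beta\le\min\{\beta_1/\overline\gamma_v,\beta_2\}$ and $0<\delta_1\le\delta_*$.

**Definition 1** ([4])**.** The signal $\sigma$ has average dwell time $\tau_a$ and chatter bound $N_0$ if, for all $t\ge s\ge0$, its number of switches in $[s,t)$ satisfies

$$N_\sigma(t,s)\le N_0+(t-s)/\tau_a.\tag{16}$$

**Theorem 3.** *Let Assumptions 1–3 and (13) hold. Suppose that*

*(a) $\sigma(t)=d$ whenever $\|x(t)\|\ge\delta_1$, and*

*(b) (16) holds with $\tau_a>\ln\mu/\underline\beta$.*

*Then $x$ is bounded, and*

$$\limsup_{t\to\infty}\|x(t)\|\le\sqrt{\mu^{N_0+1}\,\eta/\beta_1}.\tag{17}$$

*In particular, Conditions I and IV imply (4).*

*Proof:* Fix $\zeta>\sqrt{\eta/\beta_1}$ and take $T$ from Theorem 2. By (a) and Theorems 1 and 2, whenever $t\ge T$ and $\|x(t)\|\ge\zeta$, the active Lyapunov function satisfies

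$$\underline\kappa\|x\|^2\le V_\sigma\le\overline\kappa\|x\|^2,\qquad \dot V_\sigma\le-\underline\beta V_\sigma.\tag{18}$$

Given such a $t$, let $s$ be the least time in $[T,t]$ for which $\|x\|\ge\zeta$ throughout $[s,t]$. By continuity, either $s=T$ or $\|x(s)\|=\zeta$.

The switches cut $[s,t]$ into at most $N_\sigma(t,s)+1$ pieces. By (18), a piece of length $\ell$ multiplies $\|x\|^2$ by at most $\mu\exp(-\underline\beta\ell)$. Since $x$ does not jump, multiplying these factors and using (16) gives

$$\|x(t)\|^2\le\mu^{N_0+1}\exp(-\nu(t-s))\,\|x(s)\|^2,\qquad \nu=\underline\beta-\frac{\ln\mu}{\tau_a}>0.\tag{19}$$

Therefore

$$\|x(t)\|^2\le\mu^{N_0+1}\max\left\{\zeta^2,\ \exp(-\nu(t-T))\,\|x(T)\|^2\right\}.$$

This also holds when $\|x(t)\|<\zeta$, and hence for all $t\ge T$. So $x$ is bounded. Letting $t\to\infty$ and then $\zeta\downarrow\sqrt{\eta/\beta_1}$ proves (17).

Finally, Condition I is (a), and Condition IV implies (b). Since $\underline\kappa\epsilon<\overline\gamma_v\underline\beta\le\beta_1$, the bound (17) implies (4). ∎

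## VI. Comparison With the Original Statement

This section is not needed for Theorem 3. It checks that the change of Lyapunov function and the phase convention lose nothing relative to [1].

### A. The IBVS Gain Condition

In [1, Eq. (12)], the IBVS decay constant is the least eigenvalue of

$$\begin{bmatrix}\varepsilon_1k_p\underline k/2&k^\star\\ k^\star&k_v\underline k-\varepsilon_1\bar l/2\end{bmatrix},\qquad k^\star=-\frac{\bar l}{2}-\frac{\bar k}{2}\left(k_p+\frac{\varepsilon_1k_v}{2}\right),$$

where $\bar k\ge\underline k>0$ and $\bar l>0$. This eigenvalue is required to be positive. However, the arithmetic-geometric mean inequality gives $(k^\star)^2>\bar k^2\varepsilon_1k_pk_v/2$, which exceeds the product of the diagonal entries. The determinant is therefore always negative.

The cause is that cross terms of opposite signs are bounded separately, whereas (7) retains their cancellation. For example, with the experimental gains $k_p=5$, $k_v=10$ of [1], both forms in (7) are positive definite for $a=\varepsilon_1=1$.

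To avoid comparing with a vacuous statement, the decay constant of [1] is taken below to be *any* $\lambda^\circ>0$ for which its estimate [1, Eq. (16)] is valid.

### B. The Constants and the Radius

Quantities from [1] are marked by $\circ$. The DMP constants are unchanged. The IBVS Lyapunov function of [1] is $V^\circ=V_v(\widehat L^+e_i,\widehat L^+\dot e_i)$ with $a=1$. It is smooth in $x$. By (10) and (11), $V^\circ=V_v+O(\|x\|^3)$ and, when $\chi=0$, $\dot V^\circ=-W_v+O(\|x\|^3)$.

With $\rho=(e_i,\dot e_i)$, the constants of [1] are required to satisfy, near the origin,

$$\underline\gamma_v^\circ\|x\|^2\le V^\circ\le\overline\gamma_v^\circ\|x\|^2,\qquad \underline m\|x\|^2\le\|\rho\|^2\le\overline m\|x\|^2,$$

$$e_i^T(\widehat L^+)^T\widehat L^+L\widehat L^+e_i\le\bar k\|e_i\|^2,\qquad \dot V^\circ\big|_{\chi=0}\le-\lambda^\circ\|\rho\|^2+O(\|x\|^3).$$

Comparing second-order terms gives

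$$\underline\gamma_v^\circ\le\underline\gamma_v\le\overline\gamma_v\le\overline\gamma_v^\circ,\qquad \lambda_v\ge\lambda^\circ\underline m,\qquad \|e\|^2\le\bar k\|L_*e\|^2\le\bar k\,\overline m\|e\|^2.$$

Thus $a=1$ is admissible in (7), and $\|L_*^+\|^2\le\bar k\le\overline m\bar k^2$. With $\bar\varepsilon=\max\{1,\varepsilon_1/2\}$, it follows from (8) that

$$\mu\le\mu^\circ,\qquad \beta_1\ge\frac{\lambda^\circ\underline m}{4}=\beta_1^\circ,\qquad \eta\le\frac{2\overline m(\bar\varepsilon\bar kk_v\bar\chi)^2}{\lambda^\circ\underline m}=\eta^\circ.$$

Every $\underline\beta$ and $\tau_a$ allowed in [1] is therefore allowed in Theorem 3, and (4) holds with the constants of [1].

Larger radii are covered as well. In [1], $\delta_1$ is by definition a radius on which the quadratic bounds on $V^\circ$ hold and

$$\dot V^\circ\le-(\beta_1^\circ/\overline\gamma_v^\circ)V^\circ+\eta^\circ.$$

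Take any such radius, possibly larger than $\delta_*$, and any $\zeta>\sqrt{\eta^\circ/(\underline\kappa^\circ\epsilon)}$. For $\zeta\le\|x\|<\delta_1$, one has $\eta^\circ\le\epsilon V^\circ$. Hence (18) holds for $V^\circ$ and $V_d$, with bounds $\underline\kappa^\circ,\overline\kappa^\circ$ and rate $\underline\beta-\epsilon$. The derivation of (19) uses nothing else about the subsystems. Under Conditions I and IV, it gives $\limsup\|x\|^2\le(\mu^\circ)^{N_0+1}\zeta^2$, and decreasing $\zeta$ gives exactly (4).

### C. The DMP Phase

*Frozen phase.* Suppose that the phase is paused during IBVS, so that $F$ decays exponentially in the accumulated DMP time. Then $\|F\|$ is integrable over $\{t:\sigma(t)=d\}$. For $\|x\|\ge\zeta$, (15) gives $\dot V_d\le(-\underline\beta+K\|F\|)V_d$, where $K=c_d/(\zeta\underline\gamma_d)$. Thus (19) holds for any $T$ with the extra factor

$$\exp\Big(K\int_{\{t\ge T:\ \sigma(t)=d\}}\|F\|\,dt\Big).$$

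This factor tends to $1$ as $T\to\infty$, so (17) and (4) remain valid.

*Restarted phase.* If the phase is reset at every DMP activation, (4) is false. Take $\chi=0$, so that the asserted bound is zero. Take $\delta_1$ small, $\tau=1$, $\beta_v=1/2$, and unit phase decay rate. Equal weights on the normalized basis functions produce $F=(f\exp(-t),0,\dots,0)$, with $t$ measured from the latest activation. Then

$$p_1(t)=\left[p_1(0)+(p_1(0)+\dot p_1(0))\,t+ft^2/2\right]\exp(-t).$$

Start in the open set $U=\{x\in\mathcal B_{\delta_1}:p_1>\delta_1/4\}$. The bracket is at least $\delta_1/4-\delta_1^2/(2f)$. For large $f$, therefore, $p_1>\delta_1/20$ on $[0,1]$, and also $p_1(1)>\delta_1/2$. Let $t_*>1$ be the next time at which $p_1=\delta_1/2$.

As $f\to\infty$, uniformly over $U$, one has $t_*\to\infty$ and $\dot p_1(t_*)\to-\delta_1/2$. The other ten coordinates are unforced and decoupled from $p_1$, so their values at $t_*$ tend to zero by (15). Hence, for a fixed large $f$, $t_*\ge2\tau_a$ and $x(t_*)\in U$.

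Run IBVS briefly enough to remain in $U$, restart the DMP, and repeat. Conditions I–IV hold with $N_0=2$ and sufficiently small $\delta_2$, yet $\|x\|>\delta_1/20$ at all times. Restarts must therefore be excluded from the original statement too.

## VII. Conclusion

The ultimate bound of [1] follows from a linearization at the goal, one quadratic inequality applied to both controllers, and an estimate from the last visit to a ball. The proof needs a full-rank interaction matrix at the goal, a bounded feature-rate error, and a critically damped DMP with vanishing forcing. Under these assumptions, any positive IBVS gains are allowed, provided that IBVS is confined to a sufficiently small ball and switching is sufficiently slow on average.
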